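\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{asmp}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\title{\LARGE\bf On the Limits of Event-Triggered Extremum Seeking with a Low-Pass Filter: Order-Sharp Bounds over All Triggering Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, how far the semi-global guarantees of the filtered event-triggered extremum-seeking loop of Abdelgalil and Poveda can be extended by changing the triggering rule. The cost is static and strongly convex with Lipschitz gradient, and the dither is periodic and sufficiently fast. Let $m$ be the minimum norm of the periodic response of the filter to the demodulation signal. Consider the largest initial error that some rule can halve, from rest and from any dither phase, while the transmitted signals stay within a fixed large multiple of that error. For small $m$, this radius is of order $1/m$. The impossibility result covers all non-Zeno sequences of event times, even those chosen with knowledge of the cost. It is matched by a model-free rule whose dwell time does not shrink with the dither period or the initial error, and which converges practically from every state when $m=0$. With dither amplitude $\varepsilon$ and frequency $\varepsilon^{-2}$, the radius is of order $\varepsilon^{-1}$ for sines with frequency ratio $1{:}2$, of order $\varepsilon^{-3}$ for the ratio $1{:}3$, and infinite after a phase correction. We also prove failure results that put no constraint on transients. For the $1{:}2$ dither, every rule with a fixed dwell time diverges or stalls from rest beyond a radius of order $\varepsilon^{-1}$. If the dither contains a sine--cosine pair, or is sinusoidal with generic phases in at least four inputs, every non-Zeno rule does so beyond some finite radius.
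\end{abstract}

\section{INTRODUCTION}
Extremum seeking (ES) optimizes an unknown map by perturbing its input and correlating the measured cost with the perturbation. Its classical guarantees are local \cite{KW} or semi-global \cite{TNM,Durr}: a ball of initial conditions is chosen first, and the dither is then tuned to it. Large cost values are a known obstacle to uniform tuning \cite{Mimmo}. For continuously updated loops, suitable designs overcome this obstacle and achieve global practical stability \cite{APglobal}.

Event-triggered control transmits data only when a test on the state calls for it \cite{HJT,Postoyan}. It was combined with ES in \cite{Rod25}. Recent results for quadratic maps include a local small-gain analysis, with a dwell-time bound that shrinks as the frequency grows \cite{RodSG}, and a source seeker with washout and low-pass filters whose dwell time is independent of the frequency \cite{RodSS}. The work closest to ours is that of Abdelgalil and Poveda \cite{AP}. They place a low-pass filter before the sampler, transmit when the sampling error reaches a threshold, and obtain semi-global practical stability and a semi-global dwell time for strongly convex costs. They also point out that many other triggering rules fit their framework.

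All these event-triggered results give sufficient conditions for particular rules. They do not say how large a region the \emph{best} rule could serve, or whether a better rule would make the loop of \cite{AP} global. A counterexample for one rule cannot settle this. The filter output carries a ripple proportional to the cost, and a well-informed trigger might time its samples so as to avoid the ripple, or even to steer with it.

In this paper we answer the question for the loop of \cite{AP} by treating the event times as arbitrary. The answer is governed by the distance $m$ from the origin to the closed curve traced by the ripple per unit cost. For small $m$, the radius that can be served from rest with proportionate transmitted signals is of order $1/m$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}, Corollary~\ref{cor:radius}). All large radii can be served exactly when $m=0$, which always holds for one input. Under additional conditions on the dither, we show that the obstruction is more than a large transient: far from the optimizer the loop diverges or stalls, with a dwell time (Theorem~\ref{thm:dwell}) or without one (Theorem~\ref{thm:all}). For the dither simulated in \cite{AP}, the original rule loses any $\varepsilon$-independent dwell time at distance of order $\varepsilon^{-1/2}$. A periodically checked rule keeps one up to order $\varepsilon^{-1}$, and no rule with a fixed dwell time converges from rest beyond that order. To our knowledge, bounds of this kind over all triggering rules are new.

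The constructive part uses familiar ingredients. Checking a threshold on a time grid is periodic event-triggered control \cite{HDT,Rod25}. Observing an oscillatory system once per period is the stroboscopic method of averaging theory \cite{SVM}, and convergent sampled-data ES schemes with other architectures go back at least to \cite{TP}. Our Lyapunov function is a standard heavy-ball energy.

Section II fixes the model and the performance notions. Section III derives the sampled dynamics. Section IV contains the main results and their proofs, Section V evaluates them for sinusoidal dithers, and Section VI concludes.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. Unless stated otherwise, $c$ and $C$ are positive constants that may change from line to line and depend only on the data $(k,\mu,L,\bar v)$ introduced below. The same dependence applies to $c_1,C_1,c_2,C_2,d_0,\lambda,M_0,M_1$.

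\subsection{The Closed Loop}
We keep the hypotheses of \cite{AP}.

\begin{asmp}\label{asmp}
The cost $\phi:\mathbb R^n\to\mathbb R$ is $\mathcal C^2$ and $\mu$-strongly convex, and its gradient is $L$-Lipschitz. The dither $v:\mathbb R\to\mathbb R^n$ is continuous and $T$-periodic, $v$ has mean zero, and $vv^\top$ has mean $I$. \QEDB
\end{asmp}

Assumption~\ref{asmp} holds throughout. We translate the minimizer to the origin, and set $\phi^\star=\phi(0)$ and $\bar v=\max\|v\|\ge1$. For an amplitude $a>0$ and a frequency $\omega>0$, let $w(t)=v(\omega t)$, which has period $P=T/\omega$. With a gain $k>0$, the loop flows according to
\begin{equation}\label{eq:loop}
\dot u=-k\hat y,\qquad \dot y=-y+\frac1a\,\phi\big(\hat u+aw(t)\big)\,w(t),\qquad \dot{\hat u}=\dot{\hat y}=0 .
\end{equation}
At an event, the held pair $\hat x=(\hat u,\hat y)$ is set equal to $x=(u,y)$. The rule of \cite{AP} generates an event when $\|x-\hat x\|^2$ reaches $\rho>0$, and we write $\delta=\sqrt\rho$. The Lie-bracket tuning of \cite{AP} is $a=\varepsilon$, $\omega=\varepsilon^{-2}$.

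As in the target system of \cite{AP}, the controller is an integrator and the error $e=x-\hat x$ flows with $\dot e=\dot x$. The flow maps displayed in \cite[Sec.~IV]{AP} list zeros for $\dot e$; we follow the zero-order holds described in its text.

\subsection{Schedules and Solutions}
\begin{definition}
A \emph{schedule} from time $t_0$ is a sequence of event times $t_0<t_1<t_2<\cdots$ that is finite or tends to infinity. It has \emph{dwell time} $d$ if $t_{j+1}-t_j\ge d$ for all $j\ge1$. The loop \emph{starts at rest} at $u_0$ if $x(t_0)=\hat x(t_0)=(u_0,0)$. \QEDB
\end{definition}

Let $(u_j,y_j)$ be the pair held on $[t_j,t_{j+1})$, and put $h_j=t_{j+1}-t_j$ and $\phi_j=\phi(u_j)$. If $t_J$ is the last event, then $h_J=\infty$. The initial dither phase is encoded in $t_0$.

Every non-Zeno solution of every triggering rule defines a schedule. A statement about all schedules therefore covers static, dynamic, random and non-causal rules, including rules that know $\phi$.

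\subsection{Performance Notions}
\begin{definition}\label{def:att}
Given $M\ge1$, a radius $\Delta>0$ is \emph{$M$-attainable} if, for every $t_0$ and every start at rest with $\|u_0\|\le\Delta$, some schedule gives
\[
\sup_{t\ge t_0}\|\hat x(t)\|\le M\Delta,\qquad \limsup_{t\to\infty}\|\hat u(t)\|<\Delta/2 .
\]
\QEDB
\end{definition}

\begin{definition}
For a start at rest at $u_0$, a schedule \emph{fails} if either $u$ is unbounded, or the events stop and $u$ is eventually constant with norm at least $\|u_0\|/4$. \QEDB
\end{definition}

\section{The Sampled Loop and Its Target System}
Define
\begin{equation}\label{eq:WK}
W(t)=\frac1a\int_{-\infty}^t e^{r-t}w(r)\,dr,\qquad
K(s,t)=\frac1a\int_s^t e^{r-t}w(r)\,dr=W(t)-e^{s-t}W(s),
\end{equation}
and
\[
m=\min_t\|W(t)\| .
\]
The $P$-periodic function $W$ is the steady-state ripple of the filter per unit cost. It does not depend on $\phi$. Let $B=L\bar v^3$ and $r_0=\max\{a,\,2\sqrt{|\phi^\star|/\mu}\}$. Strong convexity gives
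\begin{equation}\label{eq:far}
\|u\|\ge r_0\quad\Longrightarrow\quad \phi(u)\ge\tfrac\mu4\|u\|^2\ \text{ and }\ a\le\|u\| .
\end{equation}

\begin{lemma}\label{lem:map}
For a start at rest, any schedule, and any $j$ with $h_j<\infty$,
\begin{equation}\label{eq:map}
u_{j+1}=u_j-kh_jy_j,\qquad y_{j+1}=e^{-h_j}y_j+\phi_jK(t_j,t_{j+1})+b_j,
\end{equation}
where $\|b_j\|\le B(1-e^{-h_j})(\|u_j\|+a)$. \QEDB
\end{lemma}
\begin{proof}
The filter input in \eqref{eq:loop} differs from $a^{-1}\phi(\hat u)w$ by at most $L\bar v^2(\|\hat u\|+a\bar v)\le B(\|\hat u\|+a)$. Integrate over $[t_j,t_{j+1}]$.
\end{proof}

With zero sampling error, the target system of \cite{AP} is $\dot x=f(x)$, where $f(x)=(-ky,\ \nabla\phi(u)-y)$. Set
\[
U(x)=\tfrac12\|u-ky\|^2+\tfrac{k^2}2\|y\|^2+2k\big(\phi(u)-\phi^\star\big),\qquad N=\sqrt U .
\]

\begin{lemma}\label{lem:lyap}
For every $k>0$, the function $N$ is $C$-Lipschitz and $c\|x\|\le N(x)\le C\|x\|$. There are $\lambda>0$ and $d_0\in(0,1]$ such that $N(x+df(x))\le(1-3\lambda d)N(x)$ for all $x$ and all $d\in(0,d_0]$. \QEDB
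\end{lemma}
\begin{proof}
We have $c\|x\|^2\le U\le C\|x\|^2$, and $\nabla U$ is $C$-Lipschitz with $\nabla U(0)=0$. Hence $\|\nabla N\|\le C$ away from the origin. Differentiation gives
\[
\langle\nabla U,f\rangle=-k\langle u,\nabla\phi(u)\rangle-k^2\|y\|^2\le-k\mu\|u\|^2-k^2\|y\|^2 .
\]
Since $\|f(x)\|\le C\|x\|$, it follows that $U(x+df(x))\le(1-cd+Cd^2)U(x)\le(1-6\lambda d)U(x)$ for suitable $\lambda$ and small $d$. Take square roots.
\end{proof}

\begin{rem}
With a sampling error of norm at most $\delta$, the same computation gives $\dot N\le-cN+C\delta$ along the target system. The target thus stays within a constant multiple of $\|x(t_0)\|+\delta$ and converges to an $O(\delta)$ neighborhood of the origin. Definition~\ref{def:att} asks the ES loop for a weak form of this behavior, and only for the transmitted signals. \QEDB
\end{rem}

\section{Event-Triggered Extremum Seeking under Arbitrary Rules}
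\subsection{A Lower Bound for All Schedules}
Our first result shows that beyond a distance of order $1/m$, progress requires disproportionately large samples.

\begin{theorem}\label{thm:lower}
There are $c_1,C_1>0$ with the following property. Let $m>0$, and let the loop start at rest at a time $t_0$ with $\|W(t_0)\|=m$. Suppose that $\Delta:=\|u_0\|\ge\max\{2r_0,\,C_1/m\}$. Then every schedule for which $\|\hat u\|<\Delta/2$ at some time satisfies
\begin{equation}\label{eq:peak}
\sup_t\|\hat y(t)\|\ge c_1\Delta\sqrt{m\Delta}.
\end{equation}
If the schedule has dwell time $d$, then also $\sup_t\|u(t)\|\ge\frac12c_1kd\,\Delta\sqrt{m\Delta}$. \QEDB
\end{theorem}
\begin{proof}
Let $Y=\sup_j\|y_j\|$. It is positive because $u$ moves, and for \eqref{eq:peak} we may assume that it is finite. Put $H=\Delta/(2kY)$. On $[t_0,t_0+H]$ the path of $u$ has length at most $\Delta/2$, so $\Delta/2\le\|u\|\le3\Delta/2$ there. By hypothesis, some event therefore occurs after $t_0+H$. Let $t_J$ be the first one. By \eqref{eq:far} and the bound $\|\nabla\phi(u)\|\le L\|u\|$,
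\begin{equation}\label{eq:var}
\phi_j\ge\frac{\mu\Delta^2}{16}\quad(j<J),\qquad \sum_{j=1}^{J-1}|\phi_j-\phi_{j-1}|\le\frac{3L\Delta^2}{4}.
\end{equation}
Set $E_j=e^{t_j-t_J}$. By \eqref{eq:WK} and \eqref{eq:map},
\[
E_{j+1}W(t_{j+1})-E_jW(t_j)=\frac{E_{j+1}y_{j+1}-E_jy_j-E_{j+1}b_j}{\phi_j}.
\]
The left side telescopes whatever the event times are. Summing by parts on the right, and using $y_0=0$, we obtain
\begin{equation}\label{eq:abel}
W(t_J)-E_0W(t_0)=\frac{y_J}{\phi_{J-1}}+\sum_{j=1}^{J-1}E_jy_j\Big(\frac1{\phi_{j-1}}-\frac1{\phi_j}\Big)-\sum_{j=0}^{J-1}\frac{E_{j+1}b_j}{\phi_j}.
\end{equation}

The left side has norm at least $m(1-E_0)$, by the choice of $t_0$. By \eqref{eq:var} and $\mu\le L$, the first two terms on the right have total norm at most $208LY/(\mu^2\Delta^2)$. For the last term, \eqref{eq:far} gives $\|b_j\|/\phi_j\le16B(1-e^{-h_j})/(\mu\Delta)$, and $\sum_{j<J}E_{j+1}(1-e^{-h_j})=1-E_0$. Hence
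\[
\Big(m-\frac{16B}{\mu\Delta}\Big)(1-E_0)\le\frac{208LY}{\mu^2\Delta^2}.
\]
Take $C_1=32B/\mu\ge1$, so that the first factor is at least $m/2$. Since $1-E_0\ge1-e^{-H}\ge\frac12\min\{1,H\}$,
\[
Y\ge\frac{\mu^2}{832L}\,m\Delta^2\min\Big\{1,\frac{\Delta}{2kY}\Big\}.
\]
Both cases imply \eqref{eq:peak}, because $m\Delta\ge1$.

Under a dwell time $d$, each $y_j$ with $j\ge1$ displaces $u$ by $kd\|y_j\|$ over $[t_j,t_j+d]$. Thus $2\sup\|u\|\ge kdY$.
\end{proof}

\subsection{A Matching Triggering Rule}
Fix a grid $s_i=s_0+id$, $i\ge0$, and test the threshold of \cite{AP} only on this grid:
\begin{equation}\label{eq:rule}
\text{an event occurs at $s_i$ if and only if }\ \|x(s_i)-\hat x(s_i^-)\|\ge\delta .
\end{equation}
This rule has dwell time $d$ by construction. Define
\[
\sigma=\frac1d\sup_i\|K(s_i,s_{i+1})\|,\qquad \nu(\sigma)=\delta+a+\sigma|\phi^\star| .
\]

\begin{theorem}\label{thm:upper}
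For every $k>0$ there are $d_0,c_2,\lambda,M_0>0$ with the following property. Let $d\le d_0$, and suppose that $d$ is a multiple of $P$ or that $P\le d^2$. If
\begin{equation}\label{eq:small}
\sigma\big(\|x(s_0)\|+\nu(\sigma)\big)\le c_2,
\end{equation}
then, for any initial held values, the solution under \eqref{eq:rule} satisfies
\begin{equation}\label{eq:iss}
\|x(s_i)\|\le M_0\big(e^{-\lambda id}\|x(s_0)\|+\nu(\sigma)\big)\qquad(i\ge0),
\end{equation}
and $\|\hat x(t)-x(s_i)\|\le\delta$ on $[s_i,s_{i+1})$. If $\sigma=0$, this holds for every initial state. \QEDB
\end{theorem}
\begin{proof}
The bound on $\hat x$ is immediate from \eqref{eq:rule}. Write $x_i=x(s_i)$ and $\nu=\nu(\sigma)$. By Taylor's theorem, the filter input equals $a^{-1}\phi(\hat u)w+ww^\top\nabla\phi(\hat u)$ up to an error of norm at most $Ba/2$. Moreover,
\[
\Big\|\int_{s_i}^{s_{i+1}}e^{r-s_{i+1}}w(r)w(r)^\top dr-dI\Big\|\le2\bar v^2d^2 .
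\]
Indeed, dropping the exponential costs at most $\bar v^2d^2/2$, whole periods integrate $ww^\top-I$ to zero, and an incomplete period costs at most $\bar v^2P\le\bar v^2d^2$.

Take $c_2\le1$, so that $\sigma\delta\le1$. The ripple term is then bounded by
\[
\|\phi(\hat u)K(s_i,s_{i+1})\|\le d\sigma\big(|\phi^\star|+L\|x_i\|^2+L\delta^2\big)\le Cd\big(\sigma\|x_i\|^2+\nu\big).
\]
Integrating \eqref{eq:loop} over $[s_i,s_{i+1}]$ therefore gives
\[
\|x_{i+1}-x_i-df(x_i)\|\le Cd\big(d\|x_i\|+\sigma\|x_i\|^2+\nu\big).
\]
Let $N_i=N(x_i)$. After decreasing $d_0$, Lemma~\ref{lem:lyap} yields a constant $C_*$ such that
\[
N_{i+1}\le(1-2\lambda d)N_i+C_*d\,(\sigma N_i^2+\nu).
\]
Choose $c_2$ so small that \eqref{eq:small} implies $C_*\sigma(N_0+C_*\nu/\lambda)\le\lambda$. We claim that
\[
N_i\le(1-\lambda d)^iN_0+C_*\nu/\lambda .
\]
If this holds at $i$, then $C_*\sigma N_i\le\lambda$, so $N_{i+1}\le(1-\lambda d)N_i+C_*d\nu$, and it holds at $i+1$. The claim implies \eqref{eq:iss}.
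\end{proof}

The two theorems combine into our main result.

\begin{corollary}\label{cor:radius}
Let $P\le d_0$ and $\nu=\delta+a+m|\phi^\star|$. There are constants $M_1,c,C$ such that, for every $M\ge M_1$:
\begin{enumerate}
\item[(a)] \textsl{Attainability:} Every $\Delta$ with $\Delta\ge C\nu$ and $m\Delta\le c$ is $M$-attainable. A single causal rule, with dwell time at least $d_0/2$, achieves this and gives $\limsup\|\hat x\|\le C\nu$. It uses the dither and the bounds $\mu,L$, but no other knowledge of $\phi$.
\item[(b)] \textsl{Impossibility:} No $\Delta$ with $\Delta\ge2r_0$ and $m\Delta>CM^2$ is $M$-attainable.
\item[(c)] \textsl{Globality:} All sufficiently large radii are $M$-attainable if and only if $m=0$. This is always the case when $n=1$. \QEDB
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Choose a multiple $d\in[d_0/2,d_0]$ of $P$, and a time $s_0\ge t_0$ with $\|W(s_0)\|=m$. Then $K(s_i,s_{i+1})=(1-e^{-d})W(s_0)$, so $\sigma\le m$. Transmit nothing until the first $i\ge1$ with
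\[
\|y(s_i)-y(s_{i-1})\|\le(1-e^{-d})\delta,
\]
and apply \eqref{eq:rule} from that time on.

During the wait, $u=u_0$, $\hat x=(u_0,0)$, and the filter input is $P$-periodic. Let $G$ be the value at $s_0$ of the periodic response to this input. As in Lemma~\ref{lem:map}, $\|G\|\le m|\phi(u_0)|+B(\|u_0\|+a)$, which is at most $C(\Delta+\nu)$ when $m\Delta\le1$. Since $y(s_i)-G=e^{-d}(y(s_{i-1})-G)$, the wait ends, and at its end $\|y(s_i)-G\|\le\delta$. Thus $\|x(s_i)\|\le C(\Delta+\nu)$.

If $\nu/\Delta$ and $m\Delta$ are small enough, Theorem~\ref{thm:upper} applies from $s_i$. It gives $\sup\|\hat x\|\le M_1\Delta$ and $\limsup\|\hat x\|\le(M_0+1)\nu<\Delta/2$.

(b) Apply Theorem~\ref{thm:lower} with $\|u_0\|=\Delta$. For $m\Delta>\max\{C_1,M^2/c_1^2\}$ it gives $\sup\|\hat y\|>M\Delta$.

(c) The equivalence follows from (a) and (b). Integrating $\dot W=-W+w/a$ over a period shows that $W$ has mean zero. Hence $W$ vanishes somewhere if $n=1$.
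\end{proof}

\begin{rem}
The small-gain restriction $k<k^*$ of \cite{AP} is not needed here. The bound \eqref{eq:iss} concerns grid times; between them $u$ is affine, while $y$ still carries the ripple. Globality relies on exact timing. Since $\|\dot W\|\le2\bar v/a$, shifting the grid by a time $\varsigma$ gives only $\sigma\le m+2\bar v|\varsigma|/a$. \QEDB
\end{rem}

\subsection{Failure under a Dwell Time}
Theorem~\ref{thm:lower} leaves open whether a schedule can converge after a large excursion. We now exclude this under conditions on the dither. Let
\[
\kappa_d=\inf\{\|K(s,t)\|:\ t-s\ge d\}.
\]

\begin{theorem}\label{thm:dwell}
Let $d\in(0,1]$ and $\kappa_d>0$, and put $C_2=32(2/k+B)/\mu$. From every start at rest with $\|u_0\|>\max\{2r_0,\,C_2/(d\kappa_d)\}$, at any initial time, every schedule with dwell time $d$ fails. \QEDB
\end{theorem}
\begin{proof}
A schedule without events fails. Otherwise $u_1=u_0$, and we may assume that $R=\sup\|u\|<\infty$. The dwell time gives $\|y_j\|\le2R/(kd)$ for all $j\ge1$. If there is a last event, its sample $y_j$ is zero, since $u$ is bounded.

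As $u$ is piecewise affine, some $j\ge1$ has $\|u_j\|\ge R/2$. If $h_j$ were finite, \eqref{eq:far} and \eqref{eq:map} would give
\[
\frac{\mu R^2}{16}\,\kappa_d\le\|y_{j+1}\|+\|y_j\|+\|b_j\|\le\frac{4R}{kd}+2BR .
\]
This forces $R\le C_2/(d\kappa_d)$, contrary to $R\ge\|u_0\|$. So $t_j$ is the last event, and $u$ remains at $u_j$.
\end{proof}

\subsection{Failure without a Dwell Time}
With arbitrarily short intervals, a schedule can mix long steps with bursts of fast ones, and the preceding argument breaks down. Define
\[
\bar K(t,h)=\frac{K(t-h,t)}{1-e^{-h}},\qquad \bar K(t,0)=\frac{w(t)}a,\qquad \bar K(t,\infty)=W(t).
\]
This function is periodic in $t$ and continuous on $\mathbb R\times[0,\infty]$.

\begin{definition}\label{def:nr}
The dither is \emph{non-returning} at $(a,\omega)$ if $\bar K(t,h)+\zeta w(t)\ne0$ for all $t\in\mathbb R$, $h\in[0,\infty]$ and $\zeta\ge0$. \QEDB
\end{definition}

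Equivalently, the segment from $\bar K(t,h)$ to $w(t)$ never contains the origin. By compactness, its distance from the origin is then at least some $\kappa>0$. The unit vector $\ell(t,h)$ pointing to its nearest point satisfies
\begin{equation}\label{eq:sep}
\langle\ell(t,h),\bar K(t,h)\rangle\ge\kappa,\qquad \langle\ell(t,h),w(t)\rangle\ge\kappa .
\end{equation}

\begin{theorem}\label{thm:all}
Let the dither be non-returning at $(a,\omega)$. There is $\Delta_1<\infty$, depending on $\phi,k,a,\omega,v$, such that every schedule fails from every start at rest with $\|u_0\|\ge\Delta_1$, at any initial time. \QEDB
\end{theorem}
\begin{proof}
In this proof, constants may depend on $\phi,k,a,\omega,v$, but not on the schedule or the initial condition. Suppose that a schedule does not fail. Then $R=\sup\|u\|$ is finite, and $R\ge\Delta_1$ is as large as we wish. Moreover, every index $l$ with $\|u_l\|\ge R/4$ has $h_l<\infty$. Put $\theta=R^{-1/2}$.

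\emph{Step 1: A bound on the samples.} This is the argument of Landau's derivative inequality. The filter input is $O(R^2)$ and $y(t_0)=0$, so $\|\dot y\|\le AR^2$ for a constant $A$. Thus $\|\hat y(t)-y_l\|\le AR^{3/2}$ on $[t_l,t_l+\theta]$. Integrating $\dot u=-k\hat y$ over this interval gives $k\theta(\|y_l\|-AR^{3/2})\le2R$. Hence, for all $l$,
\begin{equation}\label{eq:landau}
\|y_l\|\le\Gamma R^{3/2},\qquad \Gamma=A+2/k .
\end{equation}

\emph{Step 2: Steps from distant points are short.} If $\|u_l\|\ge R/4$, then \eqref{eq:far}, \eqref{eq:map}, \eqref{eq:sep} and \eqref{eq:landau} give
\[
\frac{\mu R^2}{64}\,\kappa\,(1-e^{-h_l})\le2\Gamma R^{3/2}+2BR .
\]
So there is a constant $\Lambda_0$ such that, for large $R$,
\begin{equation}\label{eq:short}
\|u_l\|\ge R/4\quad\Longrightarrow\quad h_l\le\Lambda_0\theta .
\end{equation}

\emph{Step 3: A nearly monotone component.} Choose $j$ with $\|u_j\|\ge R/2$, and let $\gamma=1/(4k\Gamma)$. By \eqref{eq:landau}, $\|u\|\ge R/4$ on $[t_j,t_j+\gamma\theta]$. Put $\kappa'=\min\{\kappa,\kappa/(2a)\}$. Fix a constant $\Lambda>\Lambda_0+\gamma$ so large that $\eta:=2/(k\Lambda)$ satisfies
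\begin{equation}\label{eq:eta}
4\eta\le\kappa'\mu\gamma/128 .
\end{equation}
Let $t^-=\max\{t_0,\,t_j-\Lambda\theta\}$ and $t^+=t_j+2\Lambda\theta$. Let $p\le j$ be the index with $t_p\le t^-<t_{p+1}$. By \eqref{eq:short}, $t_{p+1}\le t_{j+1}\le t^+$. Set $\ell=\ell(t_{p+1},h_p)$.

The interval $[t^-,t^+]$ has length at most $3\Lambda\theta$ and contains $t_{p+1}$. For large $R$, uniform continuity and \eqref{eq:sep} give $\langle\ell,w\rangle\ge\kappa/2$ on it. Consequently,
\[
\langle\ell,K(t_l,t_{l+1})\rangle\ge\kappa'(1-e^{-h_l})\qquad\text{whenever }l\ge p\text{ and }t_{l+1}\le t^+ .
\]
For $l=p$ this is the first inequality in \eqref{eq:sep}. For $l>p$ it follows by integration.

Write $z_l=\langle\ell,y_l\rangle$ and $\phi_l^+=\max\{\phi_l,0\}$. Since $\phi_l\ge-|\phi^\star|$ and $\|\bar K\|\le\bar v/a$, equation \eqref{eq:map} gives, for the same indices,
\begin{equation}\label{eq:mono}
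z_{l+1}\ge e^{-h_l}z_l+(1-e^{-h_l})(\kappa'\phi_l^+-CR).
\end{equation}

\emph{Step 4: The contradiction.} Because $\|u\|\le R$, the mean of $\langle\ell,\hat y\rangle$ over any interval of length $\Lambda\theta$ has absolute value at most $\eta R^{3/2}$. Hence some $i\in\{p,\dots,j\}$ has $z_i\ge-\eta R^{3/2}$. (If $t^-=t_0$, take $i=0$, for which $z_0=0$.) Likewise, some $y_q$ held during $[t_j+\Lambda\theta,t^+]$ has $z_q\le\eta R^{3/2}$.

We have $q\ge j$ and $t_q\le t^+$. Also $t_q>t_j+\gamma\theta$. Otherwise $\|u_q\|\ge R/4$ and $h_q\ge(\Lambda-\gamma)\theta$, which contradicts \eqref{eq:short}.

Iterate \eqref{eq:mono} from $i$ to $q$. On $[t_j,t_j+\gamma\theta]$ the held cost is at least $\mu R^2/64$, and we discard the other nonnegative contributions. For large $R$,
\[
\eta R^{3/2}\ge z_q\ge-\eta R^{3/2}-CR+\frac{\kappa'\mu R^2}{64}\int_{t_j}^{t_j+\gamma\theta}e^{r-t_q}dr
\ge-\eta R^{3/2}-CR+\frac{\kappa'\mu\gamma}{128}R^{3/2}.
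\]
By \eqref{eq:eta}, this gives $2\eta R^{3/2}\le CR$, which is false for large $R$.
\end{proof}

\section{Examples}
We evaluate the results for the dithers
\begin{equation}\label{eq:sin}
v_l(\tau)=\sqrt2\sin(2\pi q_l\tau+\psi_l),\qquad l=1,\dots,n,\quad n\ge2,
\end{equation}
with distinct positive integers $q_l$ and $T=1$. Write $\Omega=2\pi\omega$, $\Omega_l=q_l\Omega$ and $\alpha_l=\arctan(1/\Omega_l)$. Then
\begin{equation}\label{eq:Wsin}
W_l(t)=-\frac{\sqrt2\,\cos(\Omega_lt+\psi_l+\alpha_l)}{a\sqrt{1+\Omega_l^2}} .
\end{equation}

\begin{prop}\label{prop:tri}
For \eqref{eq:sin} the following hold, where $\asymp$ means equality up to constants depending on the $q_l$, for large $\omega$.
\begin{enumerate}
\item[(a)] If $\psi=0$ and the $q_l$ do not all contain the same power of $2$, then $m\asymp1/(a\omega)$.
\item[(b)] If $\psi=0$ and they all contain the same power of $2$, then $m\asymp1/(a\omega^2)$.
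\item[(c)] If $\psi_l=\arctan\Omega_l$ for all $l$, then $m=0$. \QEDB
\end{enumerate}
\end{prop}
\begin{proof}
In case (c), \eqref{eq:Wsin} gives $W(0)=0$. For $\psi=0$ it gives
\[
a\omega m\asymp\min_\vartheta\max_l|\cos(q_l\vartheta+\alpha_l)| .
\]
The functions $\cos q_l\vartheta$ have a common zero exactly when some $\vartheta$ makes every $q_l\vartheta$ an odd multiple of $\pi/2$. This happens exactly when all $q_l$ contain the same power of $2$. Since $\alpha_l\to0$, compactness proves (a).

In case (b), evaluation at a common zero bounds the minimum by $O(1/\omega)$. Conversely, suppose that the first two cosines have modulus at most $\eta$. Then $q_l\vartheta+\alpha_l$ lies within $\pi\eta/2$ of $\pi/2+\pi\mathbb Z$ for $l=1,2$. Eliminating $\vartheta$, we see that $q_2\alpha_1-q_1\alpha_2$ lies within $(q_1+q_2)\pi\eta/2$ of $(\pi/2)\mathbb Z$. But
\[
q_2\alpha_1-q_1\alpha_2=\Big(\frac{q_2}{q_1}-\frac{q_1}{q_2}\Big)\frac1\Omega+O(\Omega^{-3}),
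\]
so $\eta$ is at least of order $1/\omega$.
\end{proof}

Fix $\phi$, $\rho$ and $M\ge M_1$, and use the tuning $a=\varepsilon$, $\omega=\varepsilon^{-2}$. By Corollary~\ref{cor:radius}, the supremum of the $M$-attainable radii has the following order as $\varepsilon\to0$.
\[
\begin{array}{c|c|c}
(q_1,q_2)&\psi_l&\text{best radius}\\\hline
(1,2)&0&\varepsilon^{-1}\\
(1,3)&0&\varepsilon^{-3}\\
\text{any}&\arctan\Omega_l&\infty
\end{array}
\]
The first row is the dither simulated in \cite{AP}. For this dither, the order $\varepsilon^{-1}$ remains sharp with a fixed dwell time even when arbitrary transients are allowed.

\begin{prop}\label{prop:source}
Let $v(\tau)=\sqrt2(\sin2\pi\tau,\sin4\pi\tau)$, $a=\varepsilon$ and $\omega=\varepsilon^{-2}$. Fix $\phi$, $\rho$ and $d\in(0,d_0]$. For all small $\varepsilon$ and every start at rest, at any initial time:
\begin{enumerate}
\item[(a)] If $\|u_0\|\le cd/\varepsilon$, the rule \eqref{eq:rule} with $s_0=t_0$, which uses no phase information, gives $\limsup\|\hat x\|\le C(\delta+\varepsilon+\varepsilon|\phi^\star|/d)$.
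\item[(b)] If $\|u_0\|>C/(\varepsilon d^2)$, every schedule with dwell time $d$ fails.
\item[(c)] If $\|u_0\|^2=40\delta/(\mu\varepsilon)$, the rule of \cite{AP} generates at least two events within time $\varepsilon^2$. \QEDB
\end{enumerate}
\end{prop}
\begin{proof}
(a) By \eqref{eq:Wsin}, $\|W\|\le\varepsilon$, so $\sigma\le2\varepsilon/d$. Also $P=\varepsilon^2\le d^2$. Apply Theorem~\ref{thm:upper}.

(b) Put $\chi(r)=\cos\Omega r$, so that $w=-(\sqrt2/\Omega)\,\dot\chi\,(1,2\chi)$. For fixed $t$, let $\ell=(-2\chi(t),1)$ and $g(r)=(\chi(r)-\chi(t))^2$. Then $\langle\ell,w\rangle=-(\sqrt2/\Omega)\dot g$. Integration by parts gives
\[
\langle\ell,K(s,t)\rangle=\frac{\sqrt2}{a\Omega}\Big(e^{s-t}g(s)+\int_s^te^{r-t}g(r)\,dr\Big).
\]
The mean of $g$ over a period is at least $1/2$. For $P\le d\le1$, the interval $[t-d,t]$ contains whole periods of total length at least $d/2$. So the integral is at least $d/(4e)$ when $t-s\ge d$. Since $\|\ell\|\le\sqrt5$, we get $\kappa_d\ge\varepsilon d/110$. Apply Theorem~\ref{thm:dwell}.

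(c) Consider $t\in[t_0,t_0+\varepsilon^2]$, and let $\varepsilon\to0$. As long as $\|u-u_0\|\le1$, the filter input is $O(\varepsilon^{-2})$, so $y=O(1)$ and $u-u_0=O(\varepsilon^2)$. These bounds therefore hold on the whole interval, and $y(t)=\phi(u_0)K(t_0,t)+o(1)$. The first component of $K(t_0,t)$ is
\[
\frac{\varepsilon}{\sqrt2\,\pi}\big(\chi(t_0)-\chi(t)\big)+O(\varepsilon^3),
\]
and $|\chi(t_0)-\chi(t)|$ reaches $1$ within the period. By \eqref{eq:far}, $\|y\|$ reaches $10\delta/(\sqrt2\pi)-o(1)>2\delta$. Under the rule of \cite{AP}, $y$ stays within $\delta$ of its last sample, so at least two events have occurred.
\end{proof}

Finally, the hypothesis of Theorem~\ref{thm:all} covers standard dithers.

\begin{prop}\label{prop:nr}
Fix any $a,\omega>0$.
\begin{enumerate}
\item[(a)] A dither that has $\sqrt2\cos2\pi q\tau$ and $\sqrt2\sin2\pi q\tau$ among its components, for some $q>0$, is non-returning.
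\item[(b)] If $n\ge4$, the dither \eqref{eq:sin} is non-returning for an open set of phases $\psi$ of full measure. \QEDB
\end{enumerate}
\end{prop}
\begin{proof}
For the complex signal $w(t)=e^{\mathrm i\beta t}$ with $\beta>0$, we have $\bar K(t,h)+\zeta w(t)=e^{\mathrm i\beta t}Z_\beta(h,\zeta)$, where
\[
Z_\beta(h,\zeta)=\frac{1-e^{-(1+\mathrm i\beta)h}}{a(1+\mathrm i\beta)(1-e^{-h})}+\zeta .
\]
The numerator has positive real part, so the fraction is nonzero with argument in $(-\pi,\pi/2)$. The same is true of its limits at $h=0$ and $h=\infty$. Hence $Z_\beta$ never vanishes, which proves (a).

In case (b), the $l$-th component of $\bar K+\zeta w$ vanishes exactly when
\[
\psi_l\equiv-\Omega_lt-\arg Z_{\Omega_l}(h,\zeta)\pmod\pi .
\]
The phases for which all components vanish somewhere thus lie in the smooth image of the three parameters $(t,h,\zeta)$, or of the two parameters $(t,\zeta)$ when $h\in\{0,\infty\}$. These images have measure zero for $n\ge4$. Openness follows from compactness and the description by segments after Definition~\ref{def:nr}.
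\end{proof}

\section{Conclusion}
For the loop of \cite{AP} with a fast dither and small $m$, the best radius that any triggering rule can serve with proportionate transmitted signals is of order $1/m$. Checking the original threshold once every few dither periods, at the phase of least ripple and after an initial wait, attains this order. Such a guarantee can therefore be made global exactly when the filtered dither passes through the origin. For non-returning dithers, no non-Zeno rule converges globally, whatever transients are allowed.

The dependence on the dwell time $d$ in Proposition~\ref{prop:source} is not matched. The dither simulated in \cite{AP} vanishes at $\tau=0$, so Theorem~\ref{thm:all} does not apply to it, and its failure is proved only under a dwell time. Our lower bounds concern the architecture \eqref{eq:loop}. They do not cover loops with a washout filter, filter resets, or separate triggers for the two holds.

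\end{document}
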